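# Online Clustering with Stochastic Arrivals and a Hard Cap on Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online $k$-center and $k$-median with stochastic arrivals, zero recourse and irrevocable assignments. Recent work gives constant competitive ratios using $(1+\epsilon)k$ centers *in expectation*, and shows that this is impossible using at most $k$ centers *with certainty*. We determine how many centers are needed with certainty. The answer depends on the spread $\Delta$, the ratio of the largest conceivable cost to the expected optimal cost. For iid arrivals and $\ln\Delta\ge k$, the smallest cap that permits a constant ratio is, for both objectives,
$$\log_{\psi}\frac{\ln\Delta}{k}\pm O(k),\qquad\text{where }\psi>1\text{ solves }\psi^k=\psi+1 .$$
Thus no function of $k$ alone suffices, but the dependence on the spread is only doubly logarithmic. We also locate the threshold for small caps: for fixed $\epsilon$ and large $k$, the budget $(1+\epsilon)k$ can be enforced with certainty precisely up to $\ln\Delta=\Theta(\epsilon^2k)$. Our algorithms are deterministic, and all they know about the distribution is an upper estimate of the expected optimal cost. Our lower bounds hold for randomized algorithms that know the whole distribution.

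## 1 Introduction

In consistent online clustering, each arriving point must either become a center or be assigned to an existing center, and neither decision can be revised. Worst-case inputs force an unbounded competitive ratio or many extra centers (Liberty et al., 2016). Anonymous (2026) showed that stochastic inputs are much easier. Given only the expected optimal cost $\mu$, their algorithms for $k$-center and $k$-median have expected cost $O(\mu/\epsilon^2)$ and open $(1+O(\epsilon))k$ centers in expectation. They justify the extra centers by an iid instance on which every algorithm that never exceeds $k$ centers performs badly.

These two results count centers differently. The upper bound constrains an average, while the lower bound concerns a *hard cap*. A system that reserves a fixed number of cluster identifiers needs a hard cap, and existing approaches offer little in this direction:

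- **Geometric guessing:** The $k$-center algorithm of Anonymous (2026) multiplies its radius by a constant after every $k$ openings. This gives a cap of $O(k\log\Delta)$.
- **Random opening:** Their $k$-median algorithm, like that of Meyerson (2001), opens every distinct point with positive probability.
- **A sure budget:** Moseley et al. (2024) keep $k$ clusters, but need a bound on the realized optimum. The expectation $\mu$ provides no such bound.

Stopping an algorithm when it reaches the cap does not resolve the issue, because a rare overflow can dominate the expected cost. We therefore ask:

1. **Keeping the budget:** When can the bound of $(1+\epsilon)k$ centers be made to hold with certainty?
2. **The right cap:** When it cannot, how many centers must be reserved? Would $2k$, or $2^k$, be enough?

### 1.1 Our Contributions

We answer both questions in terms of the *spread* $\Delta$. This is $\mathrm{diam}/\mu$ for $k$-center and $n\cdot\mathrm{diam}/\mu$ for $k$-median, so in each case it compares the diameter with the scale of an optimal assignment. For $k\ge2$, let $\psi$ be the root of $x^k=x+1$ in $(1,2)$. It is the golden ratio when $k=2$, and $\log_\psi x=(1-o(1))\,k\log_2x$ as $k\to\infty$.

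**Large spread.** Our main result gives the optimal cap, including its leading constant for every $k$.

**Theorem 1** (Informal). *Let $\alpha$ be a sufficiently large constant and let $\ln\Delta\ge k$. For both objectives, the smallest cap that permits competitive ratio $\alpha$ on all iid instances of spread at most $\Delta$ is $\log_\psi(\ln\Delta/k)\pm O(k)$.*

The equation for $\psi$ arises as follows. Suppose that the $j$th center is opened only at distance more than about $\mu e^{L_j}$ from the earlier ones. The latest $k$ centers, together with one early center, certify that the optimum is at least about $\mu e^{L_{j-k+1}}$. By Markov's inequality, this has probability at most about $e^{-L_{j-k+1}}$. The preceding $k$ centers give a second certificate, and so on. Under independence, the probability bounds for disjoint certificates multiply. The algorithm can therefore afford
$$L_j\approx L_{j-k+1}+L_{j-2k+1}+\cdots\approx L_{j-k+1}+L_{j-k},$$
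whose solution grows like $\psi^j$. The lower bound shows that nothing faster is affordable.

**Small spread.** When $\ln\Delta\le k$, the cap is governed by Gaussian fluctuations.

**Theorem 2** (Informal). *Fix $\epsilon\in(0,1/8]$ and let $k$ be large. For both objectives, a cap of $(1+\epsilon)k$ permits ratio $O(1/\epsilon)$ on iid instances with $\ln\Delta\le\epsilon^2k/128$. It forces ratio $e^{\Omega(\epsilon^2k)}$ on some iid instance with $\ln\Delta=O(\epsilon^2k)$. For $k$-center with a large constant ratio, the optimal cap is $k+\Theta(\sqrt{k\ln\Delta})$ whenever $\ln\Delta$ lies between a large constant and $k$.*

The upper bounds are Theorems 3 and 8, and the lower bounds are Theorems 11 and 12 in Appendix B.

**Discussion.** Our algorithms do not need to know $\Delta$. They also open at most $(1+\epsilon)k$ centers in expectation at ratio $O(1/\epsilon)$, so the cap comes in addition to the earlier guarantee.

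Our assumptions are stronger than those of Anonymous (2026) in three ways:

- Arrivals are independent. This cannot be dropped: exchangeable arrivals can force a cap of $\Omega(k\log\Delta/\log\log\Delta)$ for $k$-center (Proposition 13).
- The estimate $\widehat\mu$ is at least $\mu$. An estimate that is correct within a known factor $\gamma$ can be multiplied by $\gamma$, at a loss of $\gamma^2$ in the ratio.
- The $k$-median algorithm knows $n$.

We have not optimized the absolute constants.

### 1.2 Related Work

**Consistent Clustering.** The model is due to Anonymous (2026), which is the closest work. Their lower bound treats the cap $K=k=2$. To our knowledge, larger caps have not been studied in this model. On adversarial streams, Liberty et al. (2016) use a number of centers that is logarithmic in both $n$ and the aspect ratio. Lattanzi & Vassilvitskii (2017) and Fichtenberger et al. (2021) allow centers to change. Using $k+1$ separated points as a certificate goes back to Gonzalez (1985) and Hochbaum & Shmoys (1985). Raising the radius when such a certificate appears is the idea of the doubling algorithm of Charikar et al. (1997).

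**No-Substitution Clustering.** Moshkovitz (2021) and Hess et al. (2021) select few centers from a randomly ordered stream. Assignments are made in hindsight, and the guarantees allow a failure probability. The difficulty in our problem lies in the cost of rare failures.

**Random-Order Facility Location.** Kaplan et al. (2023) sharpened the algorithm of Meyerson (2001). Huang & Jiang (2026) improved the ratio further with a deterministic rule whose distance threshold grows linearly with time. We borrow this linear clock for $k$-median. Our threshold must also grow with the number of open centers, and we give a different cost analysis to accommodate this.

**Probabilistic Tools.** We use the inequalities of van den Berg & Kesten (1985), Reimer (2000) and Talagrand (1995). Doubly logarithmic bounds with Fibonacci-type constants also arise from witness arguments in load balancing (Vöcking, 2003).

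## 2 Model and Preliminaries

Let $(\mathcal X,d)$ be a finite metric space with diameter $\mathrm{diam}$, and let $k\ge2$. A random sequence $X=(X_1,\dots,X_n)$ is revealed one point at a time. Starting from $C=\emptyset$, the algorithm either adds $X_t$ to $C$ or assigns it permanently to a current member of $C$. The cost is the maximum assignment distance for $k$-center and the sum of assignment distances for $k$-median. Let $\mathrm{OPT}(X)$ be the best offline cost using at most $k$ input points as centers, and assume $\mu=\mathbb E[\mathrm{OPT}(X)]>0$.

An algorithm is *$\alpha$-competitive* if $\mathbb E[\mathrm{Cost}]\le\alpha\mu$. It has *cap $K$* if $|C|\le K$ with probability one. Put $\nu=1$ for $k$-center and $\nu=n$ for $k$-median, and define
$$\Delta=\nu\cdot\mathrm{diam}/\mu,\qquad \Lambda=\ln\Delta\ge0 .$$
Our caps have the form
$$K(a)=\min\Big\{a+5\sqrt{k\Lambda}+16\Lambda,\ \ 200k+\log_\psi\max(1,\Lambda/k)\Big\}.$$
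We often use $2<\psi^k<3$, which gives $\psi-1\ge\ln\psi\ge(\ln2)/k$.

A set $I\subseteq[n]$ *certifies* an event at $X$ if every sequence that agrees with $X$ on $I$ belongs to the event. The following two results hold when $X_1,\dots,X_n$ are independent.

- **The BKR inequality** (van den Berg & Kesten, 1985; Reimer, 2000). The probability that events $A_1,\dots,A_m$ are certified at $X$ by pairwise disjoint sets is at most $\prod_i\Pr[A_i]$.
- **Talagrand's inequality** (Talagrand, 1995; Alon & Spencer, 2016, Theorem 7.7.1). Let $Z(X)$ be integer-valued and change by at most one when one coordinate changes. Suppose that for each positive integer $j$, whenever $Z\ge j$ holds, it is certified by at most $j$ coordinates. Then $\Pr[Z\le a]\Pr[Z\ge j]\le e^{-(j-a)^2/(4j)}$ for $a\le j$.

## 3 Online $k$-Center with a Hard Cap

In this section the arrivals are independent but need not be identically distributed. Omitted proofs are in Appendix C.

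**Theorem 3.** *Let $\epsilon\in(0,1]$. There is a deterministic online $k$-center algorithm which, given $\widehat\mu\ge\mu$, satisfies $\mathbb E[\mathrm{Cost}]\le64\widehat\mu/\epsilon$ and $\mathbb E|C|\le(1+\epsilon)k$ under independent arrivals, and has cap $K(k)$. If $\Lambda\le\epsilon^2k/128$, it has cap $(1+\epsilon)k$.*

We state the algorithm in a form that also serves for $k$-median. It takes a base radius $R$, a number $a\in[k,3k/2]$, and positive weights $w_1\le\dots\le w_n$. Its radii are $R_j=Re^{L_j}$, where $L_j=g(j)+h(j)$ and
$$g(j)=\frac{\max(j-a,0)^2}{16j},\qquad h(j)=\begin{cases}0,&j<128k,\\ k\big(\psi^{\,j-200k}+\psi^{(j-200k)/2}\big),&j\ge128k.\end{cases}$$
Both functions are nondecreasing, and $R_1=R$.

> **Algorithm 1: Capped Online Clustering**
>
> **Data:** Online sequence $X$; parameters $k,R,a,(w_t)$
>
> - $C\leftarrow\{X_1\}$
> - **for** $t=2,\dots,n$ **do**
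>   - **if** $d(X_t,C)>w_tR_{|C|+1}$ **then** add $X_t$ to $C$
>   - **else** assign $X_t$ to its nearest center
> - **return** $C$ and the assignment

For $k$-center we take $w_t=1$, $a=k$ and $R=16\widehat\mu/\epsilon$. The algorithm stops opening centers once its threshold exceeds the diameter, so the cap follows from the growth of $L_j$.

**Lemma 4.** *If $L_j<\Lambda$, then $j\le K(a)$. If also $a\le(1+\epsilon/2)k$ and $\Lambda\le\epsilon^2k/128$, then $j\le(1+\epsilon)k$.*

To bound the cost, we must show that large radii are rarely used. We do this through two quantities that depend on the input sequence and not on the run.

**Definition 5.** *A set $I\subseteq[n]$ is* $r$-separated *if $d(X_s,X_t)>\frac r2\max(w_s,w_t)$ for all distinct $s,t\in I$. Let $Z_r$ be the largest size of such a set. A* chain *of length $j$ is a sequence of distinct indices $t_1,\dots,t_j$, not necessarily increasing, such that*
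$$d(X_{t_p},X_{t_q})>\tfrac12\max(w_{t_p},w_{t_q})\,R_{\min(q,\,j-1)}\qquad\text{for all }p<q.$$
*Let $J=J(X)\ge1$ be the greatest length of a chain.*

Every prefix of a chain is a chain. The opening times of Algorithm 1 form a chain, and every chain is $R$-separated. Hence
$$|C|\le J\le Z_R.\tag{1}$$
The last element of a chain has a weaker requirement than the others. This lets an expensive *assigned* point take part in a certificate, which is needed for the sharp constant.

**Lemma 6.** *If $w_t=1$ for all $t$, every assignment distance is at most $R_J$.*

The next lemma makes the recurrence from Section 1.1 rigorous.

**Lemma 7.** *Suppose that the arrivals are independent, that $\Pr[Z_R\le a]\ge1/2$, and that $\Pr[Z_r>k]\le kR/r$ for all $r>0$. Then $\mathbb E[R_J]\le4R$ and $\mathbb E[JR_J]\le601kR$.*

*Proof of Theorem 3.* Among any $k+1$ arrivals, two share an optimal center. Thus $Z_r>k$ implies $\mathrm{OPT}>r/4$, and Markov's inequality gives $\Pr[Z_r>k]\le4\mu/r$. In particular $\Pr[Z_R>k]\le\epsilon/4$, and the hypotheses of Lemma 7 hold. Lemmas 6 and 7 give $\mathbb E[\mathrm{Cost}]\le4R=64\widehat\mu/\epsilon$.

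If $Z_R\ge i(k+1)$, then the event $Z_R>k$ has $i$ disjoint certificates. By the BKR inequality, this has probability at most $(\epsilon/4)^i$. Using (1) and $Z_R\le k+(k+1)\lfloor Z_R/(k+1)\rfloor$,
$$\mathbb E|C|\le k+(k+1)\sum_{i\ge1}(\epsilon/4)^i\le(1+\epsilon)k .$$

Finally, opening a $j$th center with $j>k$ requires $\mathrm{diam}>R_j\ge\mu e^{L_j}$. So $L_j<\Lambda$, and Lemma 4 gives both caps. ∎

## 4 Online $k$-Median with a Hard Cap

We now show that the same sequence $L_j$ works for $k$-median.

**Theorem 8.** *Let $\epsilon\in(0,1]$. There is a deterministic online $k$-median algorithm which, given $n$ and $\widehat\mu\ge\mu$, satisfies $\mathbb E[\mathrm{Cost}]=O(\widehat\mu/\epsilon)$ and $\mathbb E|C|\le(1+\epsilon)k$ under iid arrivals, and has cap $K((1+\epsilon/2)k)$. If $\Lambda\le\epsilon^2k/128$, it has cap $(1+\epsilon)k$.*

We run Algorithm 1 with
$$w_t=t/n,\qquad a=(1+\epsilon/2)k,\qquad R=16\widehat\mu/(\epsilon k).$$
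As in Huang & Jiang (2026), the clock makes early openings easy, because a heavily populated region tends to appear early. We need two lemmas. The first is proved in Appendix D and the second in Section 4.1.

**Lemma 9.** *For every $r>0$, we have $\mathbb E[\max(Z_r-k,0)]\le4\mu/r$.*

**Lemma 10.** *We have $\mathbb E[\mathrm{Cost}]\le2\,\mathbb E[JR_J]$.*

*Proof of Theorem 8.* Since $4\mu/R\le\epsilon k/4$, Lemma 9 and (1) give $\mathbb E|C|\le(1+\epsilon/4)k$. Lemma 9 and Markov's inequality also give $\Pr[Z_R>a]\le1/2$ and $\Pr[Z_r>k]\le4\mu/r\le kR/r$. By Lemmas 7 and 10,
$$\mathbb E[\mathrm{Cost}]\le1202\,kR=O(\widehat\mu/\epsilon).$$
If a $j$th center with $j>k$ is opened at time $t$, then $t>k$, and so $\mathrm{diam}>w_tR_j\ge(\mu/n)e^{L_j}$. Thus $L_j<\Lambda$, and Lemma 4 gives both caps. ∎

### 4.1 Establishing Lemma 10

A point that pays a large distance would have been opened had it arrived earlier. The number of earlier positions at which this happens is proportional to the distance. We move the point to each of these positions and charge its cost to the resulting openings.

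*Proof of Lemma 10.* For $s\le t$, let $X^{t\to s}$ be obtained from $X$ by moving $X_t$ to position $s$ and delaying $X_s,\dots,X_{t-1}$ by one step. Define
$$H_s(X)=R_{J(X)}\cdot\mathbf 1\{\text{the run on }X\text{ opens a center at time }s\}.$$
We claim that for every $X$, the distance $D$ paid at time $t$ satisfies
$$D\le\frac2n\sum_{s\le t}H_s(X^{t\to s}).\tag{2}$$

Assume $D>0$. Let $1=T_1<\dots<T_m$ be the opening times before $t$, and put $T_{m+1}=t$. Since $X_t$ was not opened, $D\le w_{T_{m+1}}R_{m+1}$. Let $j$ be the least index with $D\le w_{T_j}R_j$, and let
$$S=\{1\}\cup\{s\in[n]:w_sR_j<D\}.$$
Every $s\in S$ satisfies $s\le T_j\le t$, and
$$|S|=\max\big(1,\lceil nD/R_j\rceil-1\big)\ge nD/(2R_j).$$
To prove (2), it therefore suffices to show that $H_s(X^{t\to s})\ge R_j$ for each $s\in S$.

*The moved point is opened.* This is immediate for $s=1$. For $s>1$, the runs on $X$ and $X^{t\to s}$ agree before time $s$. Since $s\le T_j$, at most $j-1$ centers are open at that moment, so the threshold is at most $w_sR_j<D$. Each of these centers is at distance at least $D$ from $X_t$.

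*The new sequence has a chain of length $j$.* This is immediate for $j=1$, so let $j\ge2$. For $p<j$, let $T'_p\in\{T_p,T_p+1\}$ be the new position of $X_{T_p}$. Then $w_{T'_p}\le2w_{T_p}$. For $p<q<j$, the opening rule gives
$$d(X_{T_p},X_{T_q})>w_{T_q}R_q\ge\tfrac12\max(w_{T'_p},w_{T'_q})R_q .$$
The minimality of $j$ gives $D>w_{T_{j-1}}R_{j-1}$. We also have $D>w_sR_{j-1}$: for $s=1$ this follows from the previous inequality, and otherwise from the definition of $S$. Hence, for $p<j$,
$$d(X_{T_p},X_t)\ge D>\tfrac12\max(w_{T'_p},w_s)R_{j-1}.$$
So $(T'_1,\dots,T'_{j-1},s)$ is a chain of $X^{t\to s}$. This proves (2).

Each $X^{t\to s}$ has the same distribution as $X$. By (1), $\sum_sH_s(X)=|C|R_J\le JR_J$. Taking expectations in (2) therefore bounds the expected cost at time $t$ by $\frac2n\mathbb E[JR_J]$. Summing over $t$ completes the proof. ∎

## References

Noga Alon and Joel H. Spencer. *The Probabilistic Method*. Wiley, fourth edition, 2016.

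Anonymous. Online clustering with stochastic arrivals. Submitted to ICLR 2027, 2026.

J. van den Berg and Harry Kesten. Inequalities with applications to percolation and reliability. *Journal of Applied Probability*, 22, 1985.

Moses Charikar, Chandra Chekuri, Tomás Feder, and Rajeev Motwani. Incremental clustering and dynamic information retrieval. In *STOC*, 1997.

Hendrik Fichtenberger, Silvio Lattanzi, Ashkan Norouzi-Fard, and Ola Svensson. Consistent k-clustering for general metrics. In *SODA*, 2021.

Teofilo F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38, 1985.

Tom Hess, Michal Moshkovitz, and Sivan Sabato. A constant approximation algorithm for sequential random-order no-substitution k-median clustering. In *NeurIPS*, 2021.

Dorit S. Hochbaum and David B. Shmoys. A best possible heuristic for the k-center problem. *Mathematics of Operations Research*, 10, 1985.

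Yichen Huang and Shaofeng H.-C. Jiang. The power of arrival times in random-order online facility location. arXiv:2607.10564, 2026.

Haim Kaplan, David Naori, and Danny Raz. Almost tight bounds for online facility location in the random-order model. In *SODA*, 2023.

Silvio Lattanzi and Sergei Vassilvitskii. Consistent k-clustering. In *ICML*, 2017.

Edo Liberty, Ram Sriharsha, and Maxim Sviridenko. An algorithm for online k-means clustering. In *ALENEX*, 2016.

Adam Meyerson. Online facility location. In *FOCS*, 2001.

Benjamin Moseley, Heather Newman, and Kirk Pruhs. Online k-median with consistent clusters. In *APPROX/RANDOM*, 2024.

Michal Moshkovitz. Unexpected effects of online no-substitution k-means clustering. In *ALT*, 2021.

David Reimer. Proof of the van den Berg–Kesten conjecture. *Combinatorics, Probability and Computing*, 9, 2000.

Michel Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81, 1995.

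Berthold Vöcking. How asymmetry helps load balancing. *Journal of the ACM*, 50, 2003.

## A Conclusion and Future Work

Under iid arrivals, the budget $(1+\epsilon)k$ can be enforced with certainty until the spread is exponential in $\epsilon^2k$. For much larger spreads, each additional center multiplies the tolerable value of $\ln\Delta$ by $\psi$, and knowing the distribution does not improve this rate.

Two questions remain for $k$-median. Our small-spread cap contains the term $\epsilon k/2$, and we have not determined the best trade-off between this term and the ratio. We also do not know the optimal cap under exchangeable arrivals.

## B Lower Bounds for Algorithms with a Hard Cap

All bounds in this appendix hold for randomized algorithms that know the metric, the distribution and $n$. Each proof bounds the expected cost for every fixed outcome of the algorithm's coins, so we treat the algorithm as deterministic.

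### B.1 Large Spread

**Theorem 11.** *There is an absolute constant $c$ with the following property. Let $K\ge k\ge2$, $\alpha\ge1$ and $A=c(k+\ln\alpha)$. For both objectives, there is an iid instance with $\ln\Delta\le4A\psi^K$ on which no algorithm with cap $K$ is $\alpha$-competitive.*

Since $\log_\psi(4c)=O(k)$, being $\alpha$-competitive on all instances of spread at most $\Delta$ requires a cap of at least $\log_\psi\frac{\ln\Delta}{k+\ln\alpha}-O(k)$. Together with Theorems 3 and 8 at $\epsilon=1$, this proves Theorem 1.

*Proof.* Throughout, $c$ is sufficiently large. Let $\varphi=\sqrt\psi$ and define
$$y_i=\varphi^i,\qquad S_i=A(y_i^2-y_i),\qquad x_i=S_i-S_{i-1},\qquad D_i=e^{S_i+Ay_i/4}.$$
Note that $S_0=0$ and $\ln\varphi\ge1/(3k)$. The points are $o_0,\dots,o_K$, with the ultrametric $d(o_i,o_j)=D_{\max(i,j)}$ for $i\ne j$. Let $n=\lceil512K\psi^K\rceil$. Each arrival is $o_i$ with probability $e^{-x_i}/n$ for $i\ge1$, and is $o_0$ otherwise.

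We have $x_1>0$. Since $\varphi-1\le(\psi-1)/2$,
$$x_{i+1}-x_i=A\big(\psi^{i-1}(\psi-1)^2-\varphi^{i-1}(\varphi-1)^2\big)\ge\tfrac34A(\psi-1)^2\ge2/k.\tag{3}$$
Thus $\sum_ie^{-x_i}\le(1-e^{-2/k})^{-1}\le k$, and the distribution is well defined. Moreover, any prescribed set of positions is filled with $o_0$ with probability at least $(1-k/n)^n\ge e^{-2k}$.

The identity $\psi^k-1=\psi$ gives
$$x_i+\dots+x_{i+k-1}=S_i+Ay_i\,\frac{1+\varphi-\varphi^k}{\varphi}\ge S_i+\frac{Ay_i}2.\tag{4}$$
For the inequality, note that $\varphi^k=\sqrt{1+\varphi^2}$, so the fraction equals $2/(1+\varphi+\sqrt{1+\varphi^2})$. This is at least $1/2$ because $\varphi<1.28$.

**Offline cost.** Among the distinct points present, open the one of lowest index and the $k-1$ of highest index. A copy of $o_i$ pays at most $D_i$, and it pays only if $i\ge1$ and $k-1$ distinct points of higher index are present. Summing over their possible positions gives, for both objectives,
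$$\mu\le\sum_{i\ge1}D_i\sum_{i<i_2<\dots<i_k}e^{-x_i-x_{i_2}-\dots-x_{i_k}}.$$
Write $i_r=i+r-1+z_r$, where $0\le z_2\le\dots\le z_k$. By (3), $x_{i_r}\ge x_{i+r-1}+2z_r/k$. The generating function for integer partitions gives
$$\sum_{z}e^{-2(z_2+\dots+z_k)/k}\le\prod_{r\ge1}\frac1{1-e^{-2r/k}}=\exp\sum_{m\ge1}\frac1{m(e^{2m/k}-1)}\le e^{\pi^2k/12}\le e^k.$$
By (4) and $y_i\ge1+i/(3k)$, we conclude that $\mu\le e^k\sum_{i\ge1}e^{-Ay_i/4}\le1$.

**Spread.** With probability at least $2^{-k}e^{-S_k}e^{-2k}$, each of $o_1,\dots,o_k$ appears once and all other arrivals are $o_0$. In that case $\mathrm{OPT}\ge1$. Hence $\mu\ge e^{-2A\psi^K}$. Also $D_K\le e^{A\psi^K}$, and $n\le e^{A\psi^K}$ because $K\le2k\psi^K$. Therefore $\ln\Delta\le4A\psi^K$.

**Online cost.** Let $P$ be the law of $X$. We compare it with a law $Q$ under which the cap is always exhausted.

For $1\le i\le K$, give $o_i$ the label $b(i)=\lfloor16y_i\rfloor$. For each label $b$ that occurs, reserve a window of $W_b=\lceil n/b^2\rceil\ge2K$ consecutive times. Place the windows disjointly in $\{2,\dots,n\}$ in increasing order of $b$. They fit, since their total length is at most $n/15+K$. Under $Q$, one copy of each point with label $b$ is placed in window $b$, at uniformly random distinct times and independently across windows. All other arrivals are $o_0$.

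Let $\sigma$ be a prefix with $Q(\sigma)>0$ that ends in $o_i$, where $i\ge1$. Write $y=y_i$, and let $i^*$ be the largest index with label $b(i)$. Then $y_{i^*}\le y+1/16$, so
$$S_{i^*}-S_i=A(y_{i^*}-y)(y_{i^*}+y-1)\le Ay/8,\qquad i^*\le3k\ln(2y).$$
Suppose that $\sigma$ contains $v$ points other than $o_0$. Their indices are distinct and at most $i^*$. Hence $v\le i^*$ and
$$P(\sigma)\ge e^{-2k}e^{-S_{i^*}}n^{-v}.$$
Under $Q$, a point with label $b$ lands at a specified time with probability at most $2/W_b$, conditionally on the times of any other points. Since $b(i)\le16y$, this gives $Q(\sigma)\le(512y^2/n)^v$. Therefore
$$D_i\frac{P(\sigma)}{Q(\sigma)}\ge\exp\Big(\frac{Ay}8-2k-3k\ln(2y)\ln(512y^2)\Big)\ge e^{A/16}>\alpha.\tag{5}$$
The second inequality holds for large $c$, because $\ln(2y)\ln(512y^2)/y$ is bounded on $y\ge1$.

Every sequence in the support of $Q$ has positive probability under $P$, starts with $o_0$, and contains $K+1$ distinct points. So the algorithm must decline to open some $o_i$ with $i\ge1$. Cut each such sequence just after the first time this happens. The resulting prefixes are disjoint events whose $Q$-probabilities sum to one. On a prefix ending in $o_i$, the algorithm pays at least $D_i$, since $o_i$ has not appeared before. Multiplying (5) by $Q(\sigma)$ and summing gives $\mathbb E[\mathrm{Cost}]\ge e^{A/16}>\alpha\mu$. ∎

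### B.2 Small Spread

**Theorem 12.** *Let $s$ be an integer with $\sqrt k\le s\le k/8$. For both objectives, there is an iid instance with $n=k^4$ and $\Delta\le3\nu e^{133s^2/k}$ on which every algorithm with cap $k+s$ has competitive ratio at least $e^{s^2/k}/(16\nu)$.*

Taking $s=\lfloor\epsilon k\rfloor$ gives the first lower bound in Theorem 2. Taking $s=\lfloor\sqrt{k\ln\Delta}/12\rfloor$ with $\nu=1$ gives the second.

*Proof.* Let $\lambda=k-4s$, let $F\sim\mathrm{Bin}(n,\lambda/n)$, and write $q(i)=\Pr[F\ge i]$. There are $2s+1$ *near* points at mutual distance $1$. There are also $n^2$ *far* points, each at distance $D=1/q(k-s)$ from every other point. An arrival is a uniform far point with probability $\lambda/n$, and a uniform near point otherwise.

We identify $F$ with the number of far arrivals. Given their positions, the far arrivals are all distinct with probability at least $1/2$. We will use
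$$\frac{\Pr[F=i+1]}{\Pr[F=i]}=\frac{\lambda}{i+1}\cdot\frac{n-i}{n-\lambda}.\tag{6}$$

**Offline cost.** The optimum is $0$ if $F<k-2s$, at most $\nu$ if $F<k$, and always at most $\nu D$. For $i\ge k-3s$, the ratio (6) is at most $e^{-s/k}$, so $q(i+s)\le e^{-s^2/k}q(i)$. Hence
$$\mu\le\nu\big(q(k-2s)+Dq(k)\big)\le2\nu e^{-s^2/k}.$$

**Spread.** Chebyshev's inequality gives $\Pr[|F-\lambda|\le2s]\ge3/4$. For $i<\lambda+9s$, the ratio (6) is at least
$$\frac{\lambda}{\lambda+9s}\Big(1-\frac{9s}{n-\lambda}\Big)\ge e^{-19s/k},$$
where we used $\lambda\ge k/2$. Shifting the interval $[\lambda-2s,\lambda+2s]$ up by $7s$ gives $q(k+1)\ge q(\lambda+5s)\ge\frac34e^{-133s^2/k}$. If $k+1$ distinct far points arrive, the optimum is at least $D$. So $\mu\ge Dq(k+1)/2$, and the bound on $\Delta=\nu D/\mu$ follows.

**Online cost.** Let $E$ be the event that the first $k^2$ arrivals are all near and include every near point. Then $\Pr[E]\ge1-1/k-ke^{-k}\ge1/2$.

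Let $E'$ be the event that the remaining arrivals include $k-s$ distinct far points. Given $F\ge k-s$, a random choice of $k-s$ far positions is a uniform subset of $[n]$ of that size. It avoids the first $k^2$ positions with probability at least $1-1/k\ge1/2$. Hence $\Pr[E']\ge q(k-s)/4=1/(4D)$.

Condition on any prefix of length $k^2$ in $E$. If some near point has not been opened, the algorithm has already paid at least $1$. Otherwise it has at most $k-s-1$ centers left, and it pays at least $D$ on the independent event $E'$. Thus $\mathbb E[\mathrm{Cost}]\ge1/8$. Dividing by the bound on $\mu$ completes the proof. ∎

### B.3 Independence Is Necessary

**Proposition 13.** *Let $M\ge2$ be an integer and let $\alpha\ge1$. There is an exchangeable $k$-center instance with $\Delta\le2(4\alpha M)^M$ on which no algorithm with cap $M(k-1)$ is $\alpha$-competitive.*

*Proof.* Let $B=4\alpha M$. Take a point $o$ at level $0$ and $k-1$ points at each level $1,\dots,M$. Two distinct points are at distance $B^i$, where $i$ is the larger of their levels.

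Let $Y$ be an iid sequence in which each point of level $i\ge1$ has probability $\eta^i$ and $o$ has the remaining probability. Call $Y$ *good* if all points appear and their first appearances are ordered by level. For small $\eta$ and then large $n$, this has probability at least $1/2$. Independently draw $\ell\in[M]$ with $\Pr[\ell\ge i]=B^{1-i}$. Obtain $X$ from $Y$ by replacing every point above level $\ell$ with $o$. Then $X$ is a mixture of iid sequences, so it is exchangeable.

**Offline cost.** Opening the level-$\ell$ points and one lower point shows that $\mathrm{OPT}\le B^{\ell-1}$. Hence $\mu\le M$. Equality $\mathrm{OPT}=B^{M-1}$ holds when $\ell=M$ and $Y$ is good. Hence $\mu\ge1/2$ and $\Delta\le2B^M$.

**Online cost.** Fix a good $Y$, which is itself a possible input. It contains $M(k-1)+1$ distinct points, so the algorithm declines to open the first appearance of some point, say at level $i$. Whenever $\ell\ge i$, the sequences $X$ and $Y$ agree up to that time, and the algorithm pays at least $B^i$. The expected cost given $Y$ is therefore at least $B^{1-i}B^i=B$. Thus $\mathbb E[\mathrm{Cost}]\ge B/2>\alpha\mu$. ∎

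## C Missing Proofs from Section 3

*Proof of Lemma 4.* We may assume that $u=j-a$ is positive. The inequality $g(j)<\Lambda$ reads $u^2<16\Lambda(a+u)$. Hence $u\le16\Lambda+4\sqrt{a\Lambda}\le16\Lambda+5\sqrt{k\Lambda}$. If $j>200k$, then $k\psi^{j-200k}\le h(j)<\Lambda$. Together these give $j\le K(a)$.

For the last claim, $j>(1+\epsilon)k$ would imply $g(j)\ge(\epsilon k/2)^2/(32k)=\epsilon^2k/128\ge\Lambda$, by the monotonicity of $g$. This contradicts $L_j<\Lambda$. ∎

*Proof of Lemma 6.* Suppose that $X_t$ is assigned at distance $D$ while $m$ centers are open. Then $D\le R_{m+1}$, and $m\le J$ by (1). If $D\le R_m$, we are done. Otherwise the $m$ opening times followed by $t$ form a chain, so $J\ge m+1$. ∎

*Proof of Lemma 7.* We bound $\Pr[J\ge j]$ in two ranges. Note that $j/64\le g(j)\le j/16$ for $j\ge128k$.

**Short chains.** Let $j\le200k$. Changing one arrival changes $Z_R$ by at most one, and a separated set of size $j$ certifies $Z_R\ge j$. By (1) and Talagrand's inequality, $\Pr[J\ge j]\le2e^{-4g(j)}$; for $j<a$ this bound is trivial. In this range $h(j)\le g(j)$, because either $h(j)=0$ or $h(j)\le2k\le j/64$. Therefore
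$$\Pr[J\ge j]\le2e^{-2L_j}\qquad(j\le200k).\tag{7}$$

**Long chains.** Let $j=200k+u$ with $u>0$. Put
$$m=\Big\lfloor\frac{j-128k}{k+1}\Big\rfloor\ge32,\qquad b_i=j-ik+1\quad(1\le i\le m).$$
Then $128k+m<b_i\le j-1$, where the second inequality uses $k\ge2$.

If $J\ge j$, take a chain $t_1,\dots,t_j$ and form the sets
$$I_i=\{t_i\}\cup\{t_{b_i},\dots,t_{b_i+k-1}\}\qquad(1\le i\le m).$$
They are pairwise disjoint and have size $k+1$. In any pair from $I_i$, the later chain position $q$ satisfies $\min(q,j-1)\ge b_i$. So $I_i$ is $R_{b_i}$-separated, and it certifies $Z_{R_{b_i}}>k$. The BKR inequality gives
$$\Pr[J\ge j]\le\prod_{i=1}^mke^{-L_{b_i}}=\exp\Big(-\sum_i\big(g(b_i)-\ln k\big)-\sum_ih(b_i)\Big).$$

For the first sum, $b_i\ge128k$ gives $g(b_i)-\ln k\ge b_i/64-k\ge b_i/128$. Also $b_i\ge j/2$ for $i\le32$. Hence
$$\sum_i\big(g(b_i)-\ln k\big)\ge j/8\ge g(j)+j/16 .$$

For the second sum, the relations $\psi^k-1=\psi$ and $\psi^k<3$ give
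$$\sum_{i=1}^m\psi^{u-ik+1}=\psi^u-\psi^{u-mk},\qquad\sum_{i=1}^m\psi^{(u-ik+1)/2}\ge\psi^{u/2}\sum_{i=1}^{32}3^{-i/2}\ge\tfrac43\psi^{u/2}.$$
Moreover $mk\ge\frac23(u+72k)-k\ge u/2+2k$, so $\psi^{u-mk}\le\psi^{u/2}/4$. Adding these estimates yields $\sum_ih(b_i)\ge k(\psi^u+\psi^{u/2})=h(j)$. We conclude that
$$\Pr[J\ge j]\le e^{-L_j-j/16}\qquad(j>200k).\tag{8}$$

**Moments.** Since $L_1=0$, the bound (7) gives
$$\mathbb E\big[e^{L_J}\mathbf 1\{J\le200k\}\big]\le1+\sum_{j=2}^{200k}\big(e^{L_j}-e^{L_{j-1}}\big)\,2e^{-2L_j}\le1+2\int_1^\infty\frac{dx}{x^2}=3 .$$
The bound (8) gives
$$\mathbb E\big[Je^{L_J}\mathbf 1\{J>200k\}\big]\le\sum_{j>400}je^{-j/16}<1 .$$
Hence $\mathbb E[R_J]\le4R$ and $\mathbb E[JR_J]\le(600k+1)R\le601kR$. ∎

## D Missing Proofs from Section 4

*Proof of Lemma 9.* Choose optimal centers $C^*$ as a function of the multiset of arrivals. Call an index $t$ *remote* if $d(X_t,C^*)>rw_t/4$. Suppose that $s$ and $t$ are not remote and have the same nearest center in $C^*$. Then
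$$d(X_s,X_t)\le r(w_s+w_t)/4\le\tfrac r2\max(w_s,w_t).$$
So an $r$-separated set contains at most $k$ indices that are not remote, and $Z_r-k$ is at most the number of remote indices.

By symmetry, all the distances $d(X_t,C^*)$ have the distribution of a single random variable $Y$ with mean $\mu/n$. Since $w_t=t/n$, the expected number of remote indices is
$$\sum_{t=1}^n\Pr[4nY/r>t]\le\mathbb E[4nY/r]=4\mu/r .\qquad∎$$
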